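# Safety Control with Overlapping Previews: The Worst-Case Saturation Time of Finite Systems with $k$ Sensors Is a Tower of Height $2k-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much preview a safety controller can make use of. We consider finite switched systems whose mode obeys the transitions and holding times of a preview automaton, and we allow several switches to be previewed at once. Each transition is announced by one of $k$ sensors, and each sensor has its own preview time. The *saturation time* is the least number at which preview times can always be capped without changing the maximal winning set. For fixed $k$, we show that its worst-case value is a tower of exponentials of height exactly $2k-1$ in the size of the system, with holding times counted in unary. The lower bound holds for deterministic systems. It comes from trade-offs between sensors: if all preview times may be raised together, singly exponential preview suffices. We also show that, when $k$ is part of the input, whether preview from a given sensor can ever help is decidable, but not in elementary time.

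## I. Introduction

An autonomous vehicle learns about the road ahead from sources with very different ranges, such as a camera and a map. A designer would like to know how far each source must see, and whether a long range on one can make up for a short range on another. Liu and Ozay [1] introduced the preview automaton to bring such information into safety synthesis. It assigns a preview time to each transition of a switched system and a least holding time to each mode. They gave an algorithm for the maximal winning set and conjectured that this set stops growing once preview and holding times are large. They also asked when a longer preview helps.

However, their model allows only one preview between consecutive switches. If the switching constraints stay fixed and the ranges grow, several switches come into view together. A long-range sensor may even report a late switch before a short-range sensor reports an early one. Our goal is to determine how far the conjectured saturation extends to this situation for finite systems.

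Specifically, let each transition be announced by one of $k$ sensors. Let $\tau_k(m)$ be the largest saturation time among systems of size at most $m$, where size is roughly the number of states times the sum of the holding times. For fixed $k$ and large $m$, we prove

$$\exp_{2k-1}\big(\Omega(\sqrt m)\big)\le \tau_k(m)\le \exp_{2k-1}(2m^2).$$

Thus the first sensor contributes one exponential, and every further sensor contributes two. In our examples, an exponential preview on the first sensor suffices by itself. If that preview is shortened by one step, the second sensor needs a triply exponential preview. If that one is also shortened by one step, the third needs a five-fold exponential preview, and so on. The main idea is that a preview window of exactly the right length can force the environment to act as a reliable memory for the system.

The closest earlier work concerns delay games, in which one player sees the other's moves in advance [4]–[6]. Klein and Zimmermann [5] proved that exponential lookahead is sufficient, and sometimes necessary, for conditions given by deterministic safety automata. This is essentially our case $k=1$ with deterministic dynamics, so the new content lies in $k\ge2$. Larger lower bounds are known for more succinct or more expressive specifications. They are triply exponential for temporal logic [7] and nondeterministic weak Muller automata [8], and non-elementary for pushdown conditions [9]. Our examples use an explicit finite system and a safe set. Simulation games with two buffers are studied in [10], where a player chooses which buffer to read from. For linear systems with a single preview horizon, finite saturation can fail [2], and exponential convergence holds under regularity assumptions [3].

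Several ingredients are borrowed. The upper bound adapts the block games of [4]–[6] and absorbs bounded buffers into the state, as in [10]. Letting one player write data while the other claims errors is a technique used in [5], [8]. Nested counters go back to Stockmeyer [11].

Section II defines the model and the problem. Section III proves the two bounds. Section IV works out an example and applies the construction to sensor selection, and Section V concludes.

*Notation:* The set $\mathbb N$ contains $0$. We write $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. Vectors are compared and rounded entrywise, and $T\wedge\theta$ has entries $\min(T_j,\theta)$. The coefficient of $2^i$ in the binary expansion of $b$ is $\mathrm{bit}_i(b)$. Logarithms are in base two.

## II. Problem Setup

As in [1], the system is

$$x(t+1)\in f_{\sigma(t)}(x(t),u(t)),$$

with state $x(t)\in X$, input $u(t)\in U$ and uncontrolled mode $\sigma(t)\in Q$. Throughout, $X$, $U$ and $Q$ are finite and nonempty, and every set $f_i(x,u)$ is nonempty. The system is *deterministic* if these sets are singletons. Each mode $i$ has a safe set $S_i\subseteq X$. A run is *safe* if $x(t)\in S_{\sigma(t)}$ for all $t$.

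### A. Preview Automaton with Overlapping Previews

**Definition 1.** A *preview automaton with $k$ sensors* consists of the modes $Q$, a set $E\subseteq Q\times Q$ of transitions without self-loops, least holding times $H:Q\to\mathbb N\setminus\{0\}$, and a sensor assignment $\lambda:E\to\{1,\dots,k\}$.

A *switch* occurs at time $s\ge1$ if $\sigma(s-1)\ne\sigma(s)$. An *execution* is a signal $\sigma$ that switches only along $E$ and stays in each mode $i$, including the initial one, for at least $H(i)$ steps before leaving it. Thus $H\equiv1$ imposes no holding constraint. A mode without outgoing transitions is never left, so its holding time can be taken to be $1$.

Given a *preview vector* $T\in\mathbb N^k$, a switch at time $s$ along $e$ is announced, as the pair $(s,e)$, at time $\max(0,s-T_{\lambda(e)})$. A *controller* chooses $u(t)$ from the states, modes and announcements up to time $t$. The choice of the successor state within $f_i(x,u)$ is not previewed.

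A bijective $\lambda$ gives every transition its own preview time. If $H(i)\ge T_{\lambda(e)}$ for every transition $e$ leaving $i$, then no switch is announced before the preceding one occurs. This is the situation studied in [1]. We do not impose that inequality.

**Example 1.** Let $\lambda(1,2)=1$, $\lambda(2,3)=2$, $H\equiv 2$ and $T=(1,5)$. Suppose the mode switches from $1$ to $2$ at time $6$, and from $2$ to $3$ at time $8$. The second switch is announced at time $3$ and the first at time $5$. □

### B. Problem Statement

An *instance* consists of a system, its safe sets and a preview automaton with $k$ sensors. Its *size* is

$$m=1+2|X|\sum_{i\in Q}(H(i)+1).$$

The *maximal winning set* $W(T)\subseteq Q\times X$ contains the initial pairs from which some controller keeps every run safe, for every execution. A controller can postpone acting on an announcement, as in [1, Theorem 1]. Hence $T\le T'$ implies $W(T)\subseteq W(T')$.

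**Definition 2.** A *minimal preview vector* for $(i,x)$ is a minimal element of $\{T:(i,x)\in W(T)\}$. The *saturation time* of the instance is the least $\tau$ such that

$$W(T)=W(T\wedge\tau)\quad\text{for all }T\in\mathbb N^k.$$

Every entry of a minimal preview vector is at most $\tau$. Conversely, any common bound on these entries is a valid cap. So $\tau$ is the longest range that occurs in a design in which no sensor can be shortened.

**Problem 1.** Determine the growth of $\tau_k(m)$, the largest saturation time of an instance with $k$ sensors and size at most $m$.

## III. Saturation of the Maximal Winning Set

We first state the two bounds.

**Theorem 1.** The saturation time of a finite instance of size $m$ with $k$ sensors is at most $\exp_{2k-1}(2m^2)$. Moreover, $W(T)$ is the same for all $T$ whose entries are all at least $2^{m^2+1}$.

For the lower bound, fix $k\ge1$ and $N\ge2$. Set $N_1=N$ and $d_1=1$, and define

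$$M_j=2^{N_j},\qquad L_j=N_jM_j,\qquad N_{j+1}=2^{M_j},\qquad d_{j+1}=d_jL_j,$$

$$q_j=2kd_{j+1}-2(k-j),\qquad p_j=q_j-2kd_j. \tag{1}$$

Then $q_j>p_j\ge 2k(L_j-2)\ge M_j=\exp_{2j-1}(N)$ for $1\le j\le k$.

**Theorem 2.** There is an absolute constant $C$ with the following property. For all $k\ge1$ and $N\ge2$, there is a deterministic instance with $k$ sensors, $H\equiv1$, at most $32k+1$ modes, at most $C^k$ inputs and at most $C^kN^2$ states, in which the minimal preview vectors of one initial pair are exactly

$$(p_1,\dots,p_k)\qquad\text{and}\qquad(p_1,\dots,p_{j-1},q_j,0,\dots,0),\quad 1\le j<k.$$

In particular, its saturation time is at least $\exp_{2k-1}(N)$.

These instances have size at most $C_1^kN^2$ for an absolute constant $C_1$. Taking $N$ as large as possible gives the answer to Problem 1.

**Corollary 1.** There is an absolute constant $\kappa>0$ such that, whenever $\kappa^k\sqrt m\ge2$,

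$$\exp_{2k-1}\big(\lfloor\kappa^k\sqrt m\rfloor\big)\le\tau_k(m)\le\exp_{2k-1}(2m^2).$$

The four lemmas used below are proved in the appendix.

### A. The Upper Bound

It is convenient to give each sensor its own stream of letters.

**Definition 3.** A *channel system* has finite nonempty sets of states $Y$ and inputs $U$, finite nonempty alphabets $A_1,\dots,A_k$, and dynamics

$$y(t+1)\in F\big(y(t),u(t),\omega_1(t),\dots,\omega_k(t)\big)\neq\emptyset,$$

where the letters $\omega_j(t)\in A_j$ are unconstrained. It also has a set $B\subseteq Y$ that no run can re-enter after leaving it. A run is *lost* if it stays in $B$ from some time on.

A controller with preview $T$ chooses $u(t)$ from $y(0),\dots,y(t)$ and the letters $\omega_j(s)$ with $s\le t+T_j$. We write $\mathrm{Win}(T)$ for the set of initial states from which some such controller has no lost run.

The following variant of the bound in [5] allows nondeterminism that is not previewed.

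**Lemma 1.** For a channel system with one channel and at most $n$ states, $\mathrm{Win}(T)$ is the same for all $T\ge2^{n^2+1}$.

*Proof of Theorem 1.* Let $A_j=\lambda^{-1}(j)\cup\{\varepsilon\}$. Encode an execution by setting $\omega_j(s)=e$ if it switches at time $s$ along $e\in\lambda^{-1}(j)$, and $\omega_j(s)=\varepsilon$ otherwise. The announcements up to time $t$ carry exactly the letters $\omega_j(s)$ with $s\le t+T_j$.

Build a channel system with states $(x,i,h,v)$ and an absorbing state $\top$. Here $i$ is the preceding mode, $h$ is the time spent in it, capped at $H(i)$, and the bit $v$ records whether safety has been violated. The initial pair $(i,x)$ corresponds to $(x,i,0,0)$. The current letters are processed as follows.

- If all are $\varepsilon$, the mode stays $i$.
- If exactly one differs from $\varepsilon$, this letter is some $(i,i')$, and $h=H(i)$, then the mode becomes $i'$.
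- Otherwise the system moves to $\top$.

In the first two cases, $x$, $h$ and $v$ are updated according to the resulting mode. Let $B$ consist of the states with $v=1$.

This system has $m$ states. Words that encode no execution from the initial mode lead to $\top$. On all other words, a run is lost exactly when it is unsafe. Hence $(i,x)\in W(T)$ if and only if $(x,i,0,0)\in\mathrm{Win}(T)$.

Let $\alpha=\prod_j|A_j|\le2^{|E|}\le2^{m^2}$, and define the nondecreasing sequence

$$\theta_0=0,\qquad \log\theta_j=(m\alpha^{\theta_{j-1}})^2+1.$$

We claim that $\mathrm{Win}(T)=\mathrm{Win}(T\wedge\theta_k)$. Number the channels so that $T_1\le\dots\le T_k$. If $T_j<\theta_j$ for all $j$, there is nothing to prove. Otherwise let $j$ be the least index with $T_j\ge\theta_j$.

For each $l<j$, add the window $\omega_l(t),\dots,\omega_l(t+T_l)$ to the state, and let nondeterminism supply the letter that enters the window. Each window has length at most $\theta_{j-1}$. Merge channels $j,\dots,k$ into one. The result is a one-channel system with at most $m\alpha^{\theta_{j-1}}$ states. Applying Lemma 1 to every initial content of the windows gives the equality in

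$$\begin{aligned}\mathrm{Win}(T)&\subseteq\mathrm{Win}(T_1,\dots,T_{j-1},T_k,\dots,T_k)\\&=\mathrm{Win}(T_1,\dots,T_{j-1},\theta_j,\dots,\theta_j)\subseteq\mathrm{Win}(T\wedge\theta_k).\end{aligned}$$

The reverse inclusion is monotonicity, so the claim follows. The case $j=1$ also proves the second assertion of the theorem.

Finally, put $z_j=\exp_{2j-1}(2m^2)$. We show by induction that $4m^2\theta_j\le z_j$. Since $m\ge5$, we have $8m^2\le2^{m^2}$, which gives the case $j=1$. For the induction step,

$$\log(4m^2\theta_{j+1})\le m^2+m^22^{2m^2\theta_j}\le2^{4m^2\theta_j}\le2^{z_j}=\log z_{j+1}.$$

Thus $\theta_k\le z_k$. ∎

### B. Storing a Queue in the Preview Window

The lower bound alternates between two descriptions of deterministic channel systems. Each has finitely many *locations*, including an initial one and an absorbing one, $\bot$. The set $B$ consists of the states with location $\bot$. Such a system is *won with $T$* if its initial state lies in $\mathrm{Win}(T)$. We allow a system to have no channels.

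**Definition 4.** A *clock program* $\mathcal C$ has two clocks, both initially $0$. In each step it sees its location, the input, the current letters, and which clocks are zero. From these it determines its next location and either increments or *restarts* each clock. A restart sets the clock to $1$. For $N\ge2$, the system $\mathcal C[N]$ runs the clocks modulo $N$.

A clock restarted at time $t$ is therefore zero at times $t+N,t+2N,\dots$ until it is restarted again.

**Definition 5.** A *queue program* $\mathcal P$ uses symbols from $\Gamma=\{0,1\}^3$. In step $b$ it sees its location, the input, the current letters, and one symbol read from a queue. From these it determines its next location and writes a symbol $\gamma(b)$. In the system $\mathcal P[M]$, the symbol read in step $b$ is $000$ if $b<M$, and $\gamma(b-M)$ otherwise.

Programs do not depend on $N$ or $M$. A queue of length $M$ can hold clocks modulo $2^M$, which gives one exponential.

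**Lemma 2.** For every clock program $\mathcal C$, there is a queue program $\mathcal P$ with the same inputs and channels such that, for all $M\ge2$ and all $T$,

$$\mathcal P[M]\text{ is won with }T\iff\mathcal C[2^M]\text{ is won with }\lfloor T/M\rfloor.$$

The number of locations grows by at most an absolute constant factor.

The next lemma gives the other exponential and is the main step. Clocks modulo $N$, together with one more sensor, can run a queue of length $2^N$.

**Lemma 3.** For every queue program $\mathcal P$, there is a clock program $\mathcal C$ with one additional channel of $32$ letters and the following property. Let $N\ge2$, $M=2^N$ and $L=NM$. Then $\mathcal C[N]$ is won with preview $T_0$ on the new channel and $T$ on the old channels if and only if

- $T_0\ge L$, or
- $T_0=L-1$ and $\mathcal P[M]$ is won with $\lfloor T/N\rfloor$.

The numbers of locations and inputs grow by at most an absolute constant factor.

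The program $\mathcal C$ cannot store the queue. Instead, the environment must return each written symbol on the new channel $L$ steps later. The controller sees a wrong symbol coming and complains. The difficulty is that $\mathcal C$ cannot count $L$ steps to check the complaint. The environment is therefore asked to flag the disputed position, and the controller is given a way to expose a flag that is early or late.

We now define $\mathcal C$. Its first clock is never restarted and divides time into *blocks*. Time $bN+i$, with $0\le i<N$, is *phase $i$ of block $b$*. At time $t$ the new channel carries a *ruler bit* $r(t)$, a *flag bit* $\varphi(t)$ and a *data symbol* in $\Gamma$.

Block $b$ is *flagged* if $\varphi(bN)=1$, and $D(b)$ denotes the data symbol at time $bN$. The ruler bits of block $0$ are always treated as zeros. The ruler is *correct* at time $bN+i$ if $r(bN+i)=\mathrm{bit}_i(b)$. A block $b\ge1$ is a *wrap* if all ruler bits of block $b-1$ are $1$. Under a correct ruler, the wraps are the positive multiples of $M$.

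An input of $\mathcal C$ is an input of $\mathcal P$ together with a bounded number of bits for the choices below. Besides $\bot$, there is a safe absorbing location $\top$. If the rules call for both at once, $\bot$ is taken.

**R1 (opening).** At time $0$ the controller names a bit $g$ and chooses to *bet* or to *play*. Let $t^*$ be the time at which the first wrap begins. After a bet, $\mathcal C$ moves at time $t^*$ to $\top$ if $\varphi(t^*)=g$, and to $\bot$ otherwise. After a choice to play, it moves at time $t^*$ to $\bot$ if $\varphi(t^*-1)\ne g$. Rules R2 and R3 apply only after a choice to play.

**R2 (simulation).** At the start of block $b$, the program performs step $b$ of $\mathcal P$ with the current input and old letters. It uses $000$ as the symbol read before the first wrap, and $D(b)$ from the first wrap on. It remembers only the last symbol written. It moves to $\bot$ if $\mathcal P$ does.

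**R3 (complaint).** At the start of at most one block $c\ge1$, the controller may *complain*. The simulation then stops without performing step $c$, and $\gamma(c-1)$ is retained. During block $c$, the controller selects a phase $i$, which is $0$ by default. The program records the *witness* $(i,\beta)$, where $\beta=r(cN+i)$.

The witness becomes permanently *frozen* at the start of a block $b>c$ if that block is a wrap or if the controller requests it then. Each block $b>c$ is handled by the first case that applies.

- (a) If $b$ is the second wrap after $c$, move to $\top$.
- (b) If $b$ is flagged, move to $\top$ if $D(b-1)\ne\gamma(c-1)$ or $r(bN+i)\ne\beta$, and to $\bot$ otherwise.
- (c) If the witness is not frozen and the first ruler bit equal to $1$ in block $b$ has phase $\nu>i$, replace the witness by $(\nu,0)$.

**R4 (audit).** At any time $t=bN+i$, the controller may call an *audit*. Rules R1–R3 stop at once, and later inputs are ignored. The program stores

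$$r(t)\oplus\prod_{l<i}r(bN+l), \tag{2}$$

where $\oplus$ is addition modulo two. At time $t+N$, it moves to $\bot$ if $r(t+N)$ equals the stored bit, and to $\top$ otherwise.

These rules define a clock program. The second clock holds the phase of the witness: it is restarted whenever a phase is recorded, and is then zero at that phase of each later block. In case (c), $\nu>i$ means that this clock was zero earlier in the current block. An audit restarts the same clock to measure $N$ steps. Everything else requires only the location of $\mathcal P$ and a bounded number of bits.

### C. The Lower Bound

A channel system can be turned into an instance by letting the sensors take turns.

**Lemma 4.** Consider a deterministic channel system with $n$ states, a given initial state, a set $B$ that cannot be left, and $k\ge1$ channels of at most $32$ letters each. There is a deterministic instance with $k$ sensors, $H\equiv1$, the same inputs, at most $32k+1$ modes and at most $2k\,32^kn+1$ states, with the following property. A certain pair $(0,x_0)$ lies in $W(T)$ if and only if the channel system is won with $T'$, where

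$$T'_j=\left\lfloor\frac{T_j+2(k-j)}{2k}\right\rfloor.$$

*Proof of Theorem 2.* Let $\mathcal C_{k+1}$ be a clock program with one input and no channels that never reaches $\bot$. For $j=k,\dots,1$, obtain $\mathcal C_j$ from $\mathcal C_{j+1}$ by applying Lemma 2 and then Lemma 3. Give the new channel the index $j$.

Since $N_{j+1}=2^{M_j}$, the two lemmas show that $\mathcal C_j[N_j]$ is won with $(T_j,\dots,T_k)$ if and only if

- $T_j\ge L_j$, or
- $T_j\ge L_j-1$ and $\mathcal C_{j+1}[N_{j+1}]$ is won with $\lfloor(T_{j+1},\dots,T_k)/L_j\rfloor$.

Apply Lemma 4 to $\mathcal C_1[N]$ and unroll this recursion from $T'$. The preview tested at level $j$ is $\lfloor T'_j/d_j\rfloor$. By (1), it is at least $L_j$ exactly when $T_j\ge q_j$, and at least $L_j-1$ exactly when $T_j\ge p_j$.

Hence $(0,x_0)\in W(T)$ if and only if either $T\ge(p_1,\dots,p_k)$, or there is a $j$ with $T_j\ge q_j$ and $T_l\ge p_l$ for all $l<j$. The case $j=k$ is contained in the first alternative. The remaining vectors are those in the theorem, and they are pairwise incomparable because $0<p_j<q_j$.

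Each of the $k$ levels multiplies the numbers of locations and inputs by at most a constant. The two clocks contribute a factor $N^2$, and Lemma 4 contributes a factor exponential in $k$. This gives the size bounds. ∎

## IV. Case Studies

### A. Three Sensors

Take $k=3$ and $N=2$. Then $L_1=8$, $L_2=2^{20}$ and $N_3=2^{65536}$. The instance of Theorem 2 has $97$ modes and three minimal preview vectors.

| Sensor 1 | Sensor 2 | Sensor 3 |
|---|---|---|
| $44$ | $0$ | $0$ |
| $38$ | $50{,}331{,}646$ | $0$ |
| $38$ | $50{,}331{,}598$ | $p_3>2^{2^{65536}}$ |

With $44$ steps of preview on the first sensor, no other preview is needed. With $43$ steps, safety can still be guaranteed, but only by meeting the second or third row. With $37$ steps, no preview on the other sensors is enough.

### B. Deciding Whether Preview Helps

Call sensor $k$ *useful* for $(i,x)$ if there are vectors $T,T'$, differing only in their last entry, with $(i,x)\in W(T')\setminus W(T)$. This is one precise form of the question in [1] about when a longer preview helps. Let $h$-EXPSPACE be the class of problems decidable in space $\exp_h(n^{O(1)})$.

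**Theorem 3.** For finite instances with overlapping previews, usefulness is decidable. For every fixed $k\ge2$, it is $(2k-3)$-EXPSPACE-hard under polynomial-time reductions, even for deterministic instances with $H\equiv1$. Consequently, it has no elementary-time algorithm when $k$ is part of the input.

*Proof.* By Theorem 1, only finitely many preview vectors need to be examined. For each one, adding all preview windows to the state gives a finite game. This proves decidability.

Fix a language in $(2k-3)$-EXPSPACE and a deterministic one-tape machine with binary tape alphabet that decides it. Given an input word, choose $N\ge2$, polynomial in its length, so that the encoded input and the computation fit in $M_{k-1}=\exp_{2k-3}(N)$ cells.

A queue program $\mathcal P$ of polynomial size can write the input and simulate the machine. One bit of each symbol holds a tape cell, and another marks the head. The program keeps one symbol in its location before writing it back. The queue then acts as a circular tape, two adjacent cells of which are available at a time. Each pass can therefore execute a machine step in either direction.

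If the machine rejects, $\mathcal P$ moves to $\bot$. If it accepts, the controller must predict the next letter of the program's only channel, which is binary. A wrong prediction leads to $\bot$, and a correct one to a safe absorbing location. Thus $\mathcal P[M_{k-1}]$ is won exactly when the machine accepts and the preview is at least $1$.

Give this channel the index $k$, and apply Lemma 3 to obtain $\mathcal C_{k-1}$. Continue as in the proof of Theorem 2. For fixed $k$, the resulting instance is built in polynomial time. Its initial pair is winning exactly when one of the following holds:

- for some $j<k$, we have $T_j\ge q_j$ and $T_l\ge p_l$ for all $l<j$;
- the machine accepts, $T_l\ge p_l$ for all $l<k$, and $T_k\ge2kd_{k-1}N_{k-1}$.

If the machine rejects, $T_k$ is irrelevant. If it accepts, $T_k$ decides the outcome when $T_l=p_l$ for all $l<k$. So sensor $k$ is useful if and only if the machine accepts. The last assertion follows from the space hierarchy theorem. ∎

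## V. Conclusions and Future Work

For finite systems with fixed holding times, the maximal winning set saturates in the preview times even when previews overlap. With $k$ sensors, the worst-case saturation time is a tower of height $2k-1$. No bound that is elementary in the size of the instance covers all numbers of sensors.

The lower bound uses overlapping previews in an essential way and does not apply under the one-preview assumption of [1]. The examples are artificial, and the constants have not been optimized. We have determined the height of the tower, but its argument is only known to lie between orders $\sqrt m$ and $m^2$. The exact complexity of usefulness for fixed $k$ is also left open, as is the search for natural classes of systems in which sensor ranges trade off at a moderate rate.

## Appendix

### Proof of Lemma 1

Let $A$ be the alphabet and $\ell=2^{n^2}$. For $V\subseteq Y$, define

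$$\mathrm{Pre}_a(V)=\{y:\exists u,\ F(y,u,a)\subseteq V\},\qquad \mathrm{Pre}_{a_1\cdots a_l}=\mathrm{Pre}_{a_1}\circ\dots\circ\mathrm{Pre}_{a_l}.$$

If $y\in\mathrm{Pre}_w(V)$, a controller that knows the word $w$ can steer from $y$ into $V$ while $w$ is read. If $y\notin\mathrm{Pre}_w(V)$, then whatever inputs are applied, successors can be chosen step by step so that the final state lies outside $V$.

Consider the following game. From $(y,w)\in Y\times A^\ell$, the environment chooses $w'\in A^\ell$. The controller then chooses $V$ with $y\in\mathrm{Pre}_w(V)$, and the environment chooses $y'\in V$. Play continues from $(y',w')$. The choice $V=Y$ is always legal, and $V=\emptyset$ never is. The environment wins if the state lies in $B$ infinitely often.

This is a Büchi game on a finite graph. From each position, one of the players therefore has a winning strategy that depends only on the current position [12]. Fix $y_0\in Y$.

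*Case 1: the controller wins from $(y_0,w)$ for every $w$.* Cut the channel into words of length $\ell$. With preview $2\ell$, the controller knows the current and the next word at the start of each word. It can therefore steer into the set $V$ prescribed by its strategy. The states at multiples of $\ell$ lie in $B$ only finitely often, so the run is not lost. Hence $y_0\in\mathrm{Win}(2\ell)$.

*Case 2: the environment wins from some $(y_0,w_0)$.* Fix a positional winning strategy. Let $\mathrm{next}(y,w)$ be the word it chooses at $(y,w)$. Let $R(y,w)$ be the set of its replies to all legal choices of $V$ that follow. Then

$$y\notin\mathrm{Pre}_w\big(Y\setminus R(y,w)\big), \tag{3}$$

since otherwise the reply to $V=Y\setminus R(y,w)$ would lie both inside and outside $R(y,w)$.

Fix any preview $T$. For $w=a_1\cdots a_\ell$, consider the $\ell+1$ tuples

$$\Big(\mathrm{Pre}_{a_{l+1}\cdots a_\ell}\big(Y\setminus R(y,w)\big)\Big)_{y\in Y},\qquad 0\le l\le\ell.$$

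There are at most $2^{n^2}=\ell$ possible tuples, so two coincide, say at $l<l'$. Repeating the factor $a_{l+1}\cdots a_{l'}$ leaves the tuple of the whole word unchanged. We thus obtain a word $\widehat w$ longer than $T$ such that (3) holds with $\mathrm{Pre}_{\widehat w}$ in place of $\mathrm{Pre}_w$, for every $y$.

Against any controller with preview $T$, build a channel word $\widehat w_0\widehat w_1\cdots$ as follows. When $\widehat w_i$ begins in state $y_i$, set $w_{i+1}=\mathrm{next}(y_i,w_i)$. The controller has not yet seen any of $\widehat w_{i+1}$, and everything it will see during $\widehat w_i$ is now fixed. Choose successors so that $\widehat w_i$ ends in a state $y_{i+1}\in R(y_i,w_i)$.

The pairs $(y_i,w_i)$ come from a play consistent with the environment's strategy. Hence $y_i\in B$ infinitely often. Since $B$ cannot be re-entered, the run is lost. Thus $y_0\notin\mathrm{Win}(T)$ for every $T$.

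The two cases, together with monotonicity, prove the lemma. ∎

### Proof of Lemma 2

Divide time into rounds of $M$ steps. In round $b$, the first two bits of the symbols read are the binary digits of the two clocks before step $b$ of $\mathcal C[2^M]$, least significant digit first. The initial queue correctly represents two zeros. The third bit marks the start of a round. This mark is written in step $0$ and copied afterwards.

At the start of a round, $\mathcal P$ knows which clocks are zero, because it records whether it wrote a nonzero digit in the preceding round. It performs the transition of $\mathcal C$ with the current input and letters, moving to $\bot$ if $\mathcal C$ does. During the round it writes the new clock values. An increment needs one carry bit, and a restart writes $1,0,\dots,0$. All other inputs and letters are ignored. Only a bounded number of bits is added to the location.

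At time $bM$, preview $T_j$ reveals the letters used in simulated steps up to $b+\lfloor T_j/M\rfloor$. A winning controller for $\mathcal C[2^M]$ with preview $\lfloor T/M\rfloor$ can therefore be used for $\mathcal P[M]$. Conversely, a winning controller for $\mathcal P[M]$ gives one for $\mathcal C[2^M]$ when the ignored letters are held at fixed values. ∎

### Proof of Lemma 3

Let $\mathcal C$ be defined by R1–R4. Its size was accounted for in Section III-B.

**Step 1: the witness.** Assume that the ruler is correct and that a complaint is made in block $c$. We prove two facts.

- **(W1)** The witness always satisfies $\beta=\mathrm{bit}_i(c)$.
- **(W2)** Suppose phase $0$ was selected, and the complaint is still pending with an unfrozen witness at the end of block $b>c$. Then $\beta\ne\mathrm{bit}_i(b)$ at that time.

For (W1), we also maintain the following invariant: while the witness is unfrozen at the end of block $b$, the numbers $c,\dots,b$ agree in all bits above $i$. Both statements hold for $b=c$.

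Suppose the witness is unfrozen in block $b>c$. Then $b$ is not a multiple of $M$, so its lowest nonzero bit has a position $\nu<N$. Passing from $b-1$ to $b$ changes bit $\nu$ from $0$ to $1$, changes the lower bits from $1$ to $0$, and preserves the higher bits. If $\nu\le i$, both statements persist with the same witness. If $\nu>i$, then $\mathrm{bit}_\nu(c)=\mathrm{bit}_\nu(b-1)=0$, so they hold for the new witness $(\nu,0)$. A frozen witness does not change. This proves (W1).

Under the hypothesis of (W2), $i$ is the largest value of $\nu$ in blocks $c+1,\dots,b$. In those blocks, bit $i$ has changed from $0$ to $1$ and has never changed back. Hence $\mathrm{bit}_i(c)=0$ and $\mathrm{bit}_i(b)=1$, and (W2) follows from (W1).

**Step 2: sufficiency under a correct ruler.** We give strategies that never consult the ruler bits. If $T_0\ge L$, bet on $g=\varphi(L)$. This leads to $\top$.

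Now let $T_0=L-1$, and suppose $\mathcal P[M]$ is won with $\lfloor T/N\rfloor$. Choose to play with $g=\varphi(L-1)$, so that R1 is satisfied. At the start of each block, supply the input of a winning controller for $\mathcal P[M]$. Let $\gamma(0),\gamma(1),\dots$ be the symbols written in the corresponding run of $\mathcal P[M]$.

At the start of block $b$, the controller sees the new channel through the end of block $b+M-1$. It complains at the first $c\ge1$, if any, with

$$D(c+M-1)\ne\gamma(c-1). \tag{4}$$

Every simulated step before a complaint reads the correct symbol, so R2 never leads to $\bot$. It remains to show that a complaint leads to $\top$.

Let $z$ be the first flagged block after $c$, with $z=\infty$ if there is none. At the start of block $c$, the controller knows whether $z<c+M$, and if so it knows $z$.

If $z<c+M$, then $z\not\equiv c\pmod M$. Select $i<N$ with $\mathrm{bit}_i(z)\ne\mathrm{bit}_i(c)$, and freeze the witness at the start of block $c+1$. Rule R3(b) leads to $\top$ in block $z$.

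If $z\ge c+M$, select phase $0$. If $z$ is finite, freeze the witness at the start of block $z-M+1$, which is the first block start at which the flag is visible. There are three cases.

1. If $(c,z]$ contains two wraps, R3(a) leads to $\top$. This includes $z=\infty$.
2. If $z=c+M$, then (4) and R3(b) lead to $\top$.
3. Otherwise, put $b=z-M>c$. The interval $(b,z]$ contains a wrap, so $(c,b]$ contains none. The witness is therefore unfrozen through block $b$ and frozen afterwards. By (W2), $\beta\ne\mathrm{bit}_i(b)=\mathrm{bit}_i(z)$, and R3(b) leads to $\top$.

**Step 3: sufficiency under an arbitrary ruler.** Follow the strategy of Step 2, with one exception. If the ruler is first incorrect at time $s$, call an audit at time $s-N$. This is possible because $s\ge N$ and $T_0\ge L-1\ge N$.

Until the audit, the run agrees with the run under a corrected ruler, so it has not reached $\bot$. Expression (2) is the rule for binary increment, applied to correct bits. It therefore gives the correct ruler bit for time $s$. The audit leads to $\top$, unless $\top$ has already been reached.

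**Step 4: necessity.** Let $T_0\le L-1$. Fix a controller and any words on the old channels. Construct a word on the new channel with a correct ruler, and with all data symbols and flag bits zero except as follows.

- If step $b$ is simulated, set $D(b+M)=\gamma(b)$.
- If a complaint is made in block $c$, flag block $c+M$.
- If the controller bets, set $\varphi(L)=1-g$.
- If it plays and $T_0<L-1$, set $\varphi(L-1)=1-g$.

In the first three items, the letter at time $t+L$ is determined by the run, inputs and letters up to time $t$, and it is invisible when $u(t)$ is chosen. In the last item, $\varphi(L-1)$ is determined by $u(0)$ and is invisible at time $0$. The word and the run are thus well defined by induction on time. The last item flags no block, because $L-1$ has phase $N-1\ne0$.

On this word, no rule leads to $\top$. An audit fails because the ruler is correct, and a bet fails by construction. After a complaint in block $c$, the first flagged block is $c+M$, and $(c,c+M]$ contains exactly one wrap. Moreover,

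$$D(c+M-1)=\gamma(c-1),\qquad \beta=\mathrm{bit}_i(c)=\mathrm{bit}_i(c+M),$$

where the second identity uses (W1). So the complaint fails as well. Every run with a bet, a complaint or an audit therefore reaches $\bot$.

If $T_0<L-1$, any remaining run also reaches $\bot$, at the latest through R1. Hence no controller wins.

If $T_0=L-1$ and the controller wins, then on the constructed word it plays and never complains or audits. All steps of $\mathcal P[M]$ are simulated with the correct queue contents, and $\bot$ is avoided. By induction on time, the input at time $t$ depends only on the old letters $\omega_j(s)$ with $s\le t+T_j$.

Given channel words for $\mathcal P[M]$, place their letters with index $b$ at time $bN$, and use fixed letters at all other times. The inputs produced at times $bN$ then define a winning controller for $\mathcal P[M]$ with preview $\lfloor T/N\rfloor$. ∎

### Proof of Lemma 4

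The modes are $0$ and the pairs $(j,a)$ with $a\in A_j$. There are transitions from $0$ to $(j,a)$ and back, both assigned to sensor $j$. Call an execution *regular* if there are words $\omega_1,\dots,\omega_k$ such that

$$\sigma(2kb+2j-2)=0,\qquad\sigma(2kb+2j-1)=(j,\omega_j(b))$$

for all $b\ge0$ and $1\le j\le k$.

The switched system stores the state of the channel system, the time modulo $2k$, and the latest letter of each channel. The state $x_0$ holds the given initial state, time $0$ and arbitrary letters. At time $t_b=2kb+2k-1$, the system performs step $b$ of the channel system with the current input. At the first departure from the regular pattern, it moves to an additional safe absorbing state. In every mode, the unsafe states are those whose channel-system component lies in $B$.

A switch at time $2kb'+2j-1$ that belongs to sensor $j$ has been announced by time $t_b$ exactly when

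$$2kb'+2j-1-T_j\le t_b,\qquad\text{that is,}\qquad b'\le b+T'_j.$$

On a regular execution, the following return to mode $0$ is announced no earlier and reveals nothing more. So the information available at time $t_b$ is exactly that of the channel system at step $b$ with preview $T'$. A controller that wins from $(0,x_0)$ therefore gives a winning controller for the channel system.

Conversely, suppose the channel system is won with $T'$. For an arbitrary execution, define $\omega_j(b)=a$ if it switches from $0$ to $(j,a)$ at time $2kb+2j-1$, and use a fixed letter otherwise. At time $t_b$, the presence or absence of announcements determines these letters up to index $b+T'_j$. Apply the winning channel controller to them. As long as the execution follows the regular pattern, the simulated state avoids $B$. After the first departure, the system stays in its safe absorbing state. Hence $(0,x_0)\in W(T)$. ∎
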